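# A Converse Passivity Theorem for a Single Mechanism, with Application to the Cascade Control of a Ground Vehicle Carrying an Object

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies whether a proportional-derivative (PD) law remains globally stabilizing when its forces are delivered by a fast inner loop. The mechanisms are fully actuated and have no joint limits or saturations. The controllers, actuators included, are linear, stable and proper. We consider mechanisms whose free motions contain a horseshoe that drifts in every direction of joint space. On any single such mechanism, every non-passive controller produces an exponentially diverging solution, even under gravity and sufficiently small viscous friction. Without friction, and with constant gravity compensation and a positive definite static gain, passivity is therefore necessary and sufficient for all solutions to be bounded. With two coordinates, one free motion that closes up in joint space guarantees the horseshoe. The results are then applied to a ground vehicle carrying a hinged object, under a decentralized PD law with a linear second-order inner loop. In the plane, a fast and well-damped inner loop gives global asymptotic stability. Once a light pan joint is added, no choice of gains keeps all solutions bounded.

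## 1. Introduction

Mechanical systems are commonly controlled in cascade: an outer PD law requests forces, and a faster inner loop produces them. Nguyen, Catoire and Garone [1] use this scheme for a quadrotor and a ground vehicle that hold an object, because it needs little model information. It was extended to multibody systems in [2].

With ideal actuators, the PD law is globally stabilizing [3], and it remains so with a first-order velocity filter [4]. With an inner loop, the usual guarantees are weaker. The small-gain theorem of [1] is local, and high-gain arguments give semiglobal results [5]. This leaves open whether such restrictions come from the proofs or from the mechanics.

A second-order inner loop destroys the passivity of the PD law. For a fixed linear plant this is harmless if the loop is fast. Accordingly, the known converse passivity theorems [6,7] require stability against a whole class of passive environments, and select the environment after the controller. Recently, Zhao, Zhu and Guo [8] constructed a manipulator model on which classical PID control fails to regulate globally. Their result concerns one family of controllers and an inertia matrix designed for the purpose.

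Here we show that one fixed mechanism can replace the whole class of environments. For unsaturated actuators and unlimited joints, the contributions are the following.

- If the free motions are chaotic in the sense of Definition 1, every stable proper linear controller that is not passive has an exponentially diverging solution (Theorem 1). A violation of passivity of any size, at any frequency, is enough.
- The mechanism of [1] with one additional light pan joint has this property for the controller of its two angles. A decentralized PD law with a linear second-order inner loop therefore fails to be globally stabilizing for all gains (Theorem 2).
- Without the pan joint, the same cascade is globally asymptotically stable if the inner loop is fast and well damped (Theorem 3). Hence a hypothesis on the free motions cannot be omitted from Theorem 1.

Using chaotic geodesics to gain energy goes back to Mather; see [9,10]. In those works the Hamiltonian depends on time in a prescribed way. Here the force is generated by the motion itself, through a controller with memory. Lemma 2 builds on the observation of Denvir and MacKay [11] that a contractible closed geodesic forces chaos on a torus.

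Sections 2 and 3 describe the mechanisms and their free motions, and Section 4 the controllers. Section 5 proves the converse theorem, and Section 6 treats the ground vehicle. The longer proofs of the lemmas are in the appendices.

## 2. Problem Statement

Consider the Euler–Lagrange system

$$M(q)\ddot q+C(q,\dot q)\dot q+g(q)=\tau,\qquad q\in\mathbb R^n. \tag{1}$$

The inertia matrix $M>0$ and the gravity vector $g=\nabla U$ are smooth and $2\pi$-periodic in each coordinate. Angles are not wrapped, and the desired configuration is shifted to $q=0$. We write $|\cdot|$ for the Euclidean norm and $\|\xi\|=(\xi^TM(q)\xi)^{1/2}$ for the kinetic norm.

The main example is a vehicle at position $x$ on a line, carrying a slender object with pan angle $\phi$ and inclination $\alpha$. The object points along $u=(\cos\alpha\cos\phi,\ \cos\alpha\sin\phi,\ \sin\alpha)$. The potential energy is proportional to $\sin\alpha$, and the kinetic energy is

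$$\tfrac12M_t\dot x^2+S\dot x\dot u_1+\tfrac12I|\dot u|^2+\tfrac12J\dot\phi^2. \tag{2}$$

Here $M_t$ is the total mass and $J>0$ is the inertia of the pan joint. The constants $S$ and $I$ are the first and second mass moments of the object about the hinge, with $0<S^2<M_tI$. We call (2) the *spatial mechanism*. Locking $\phi=0$ gives the *planar mechanism*, whose inertia matrix is that of [1].

The goal is to determine which linear controllers keep all solutions of (1) bounded. The answer depends on the motions that the mechanism can perform with no forces at all, so these are examined first.

## 3. Attainable Free Motions

A *free motion* is a solution of $M\ddot q+C\dot q=0$, that is, a geodesic of $M$. Unit-speed free motions define a flow over the torus $\mathbb R^n/2\pi\mathbb Z^n$. The *displacement* of a periodic orbit is the change of $q\in\mathbb R^n$ over one period. Two hyperbolic periodic orbits are *homoclinically related* if the unstable manifold of each meets the stable manifold of the other transversally.

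**Definition 1.** The matrix $M$ is *roaming* if this flow has finitely many hyperbolic periodic orbits that are pairwise homoclinically related and whose displacements lie in no closed half-space through the origin.

This property persists under $C^2$-small changes of $M$. The first lemma says that a roaming mechanism can follow any slow path up to a bounded error, whatever small force acts on it.

**Lemma 1.** *Let $M$ be roaming and $0<\theta<1/2$. There are $c,R,\delta>0$ with the following property. Let $r:[\sigma_0,\infty)\to\mathbb R^n$ be $c$-Lipschitz, and let $\mathcal W$ be the set of continuous $w:[\sigma_0,\infty)\to\mathbb R^n$ with $|w|\le\delta$. To each $w\in\mathcal W$ one can assign a $C^2$ curve $y=y_w$ such that:*

1. *$|y-r|\le R$, $\ \big|\|y'\|-1\big|\le\theta$, and $|y''|\le R$;*
2. *the geodesic curvature vector of $y$ at $\sigma$ is the component of $M(y)^{-1}w(\sigma)$ normal to $y'$;*
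3. *the map $w\mapsto y_w$ is continuous from $C^0_{\rm loc}$ to $C^1_{\rm loc}$.*

*Proof.* The periodic orbits are concatenated so as to pursue $r$, and hyperbolicity absorbs the force. See Appendix A. ∎

With two coordinates, no hyperbolicity needs to be checked.

**Lemma 2.** *Let $n=2$. If some nonconstant free motion is periodic in $\mathbb R^2$, then $M$ is roaming.*

*Proof.* The translates of this motion act as obstacles, and the geodesics that pass between them realize a random walk. See Appendix B. ∎

To apply this to (2), let $q=(\phi,\alpha)$, $h(q)=Su_1/M_t$, and $X=x+h(q)$. The kinetic energy becomes $\frac12M_t\dot X^2+\frac12\dot q^TG(q)\dot q$, where

$$\dot q^TG\dot q=I(|\dot u|^2-\mu\dot u_1^2)+J\dot\phi^2,\qquad \mu=\frac{S^2}{M_tI}\in(0,1). \tag{3}$$

**Lemma 3.** *For all $M_t,S,I$ as above, there is $J_*>0$ such that $G$ is roaming whenever $0<J<J_*$.*

*Proof.* Appendix C constructs a geodesic of $G$ that is closed in $\mathbb R^2$, so Lemma 2 applies. ∎

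## 4. Control Scheme

### 4.1 Cascade Law

The outer loop is a PD law with gravity compensation, and the inner loop is a PD-controlled double integrator:

$$\tau_d=-K_pq-K_v\dot q+g(q),\qquad \ddot\tau=k_1(\tau_d-\tau)-k_2\dot\tau. \tag{4}$$

The matrices $K_p,K_v$ are symmetric positive definite, and $k_1,k_2>0$. This inner loop has the form of the attitude loop in [1], but it acts linearly on every generalized force. The nonlinear thrust allocation of [1] is not modelled. The transfer function of the inner loop is

$$H(s)=\frac1{1+\rho s+\nu\rho^2s^2},\qquad \rho=\frac{k_2}{k_1},\quad \nu=\frac{k_1}{k_2^2}.$$

The loop is fast when $\rho$ is small, and well damped when $\nu$ is small.

### 4.2 General Linear Law

A *stable proper controller* is an operator

$$(Kq)(t)=\int_{[0,\infty)}\kappa(ds)\,q(t-s),$$

where $\kappa$ is a real matrix measure with $\int e^{\lambda s}|\kappa|(ds)<\infty$ for some $\lambda>0$. Its transfer matrix is denoted by $K(s)$. All stable proper rational matrices are included. The closed loop is

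$$M(q)\ddot q+C(q,\dot q)\dot q=-Kq+d,\qquad t\ge0, \tag{5}$$

with a bounded continuous history for $t\le0$. A constant history means that the controller starts at steady state.

The *residual force* $d$ is the output of a causal map of $q|_{[0,\infty)}$, continuous from $C^1_{\rm loc}$ to $C^0_{\rm loc}$. It satisfies

$$|d(t)|\le d_0(1+t)^p+b|\dot q(t)|, \tag{6}$$

with constants independent of $q$. This covers gravity, its compensation, saturated integral action, and viscous friction.

We call $K$ *passive* if

$$\operatorname{Im}\,z^*K(i\omega)z\ge0\qquad\text{for all }\omega>0,\ z\in\mathbb C^n. \tag{7}$$

When $K(0)$ is symmetric positive definite, this says that the impedance $K(s)/s$ is positive real.

The cascade (4) corresponds to $K(s)=H(s)(K_p+K_vs)$ and $d=Hg(q)-g(q)$. For real $z\neq0$,

$$\operatorname{Im}\,z^TK(i\omega)z=\omega|H(i\omega)|^2\,z^T\big(K_v-\rho K_p-\nu\rho^2\omega^2K_v\big)z. \tag{8}$$

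This is negative for large $\omega$, so the cascade is never passive.

## 5. Stability Properties

We first record the classical direction, and then prove its converse.

**Lemma 4.** *Let $K$ be passive with $K(0)$ symmetric positive definite, and let $d=g(0)-g(q)$. Then every solution of (5) is bounded.*

*Proof.* Write $Kq=K(0)q+L\dot q+e$. Here $L(s)=(K(s)-K(0))/s$ starts from zero state, and $e$ is an exponentially decaying term due to the history. By (7), the Hermitian part of $L(i\omega)$ is positive semidefinite. Causality and Parseval's identity give $\int_0^t\dot q^TL\dot q\ge0$. Hence

$$V=\tfrac12\|\dot q\|^2+\tfrac12q^TK(0)q+U(q)-g(0)^Tq$$

satisfies $V(t)\le V(0)+\int_0^t|e||\dot q|$. Since $g$ is bounded, $V$ grows quadratically in $(q,\dot q)$. The claim follows because $e$ is integrable. ∎

**Theorem 1.** *Let $M$ be roaming, and let $K$ be a stable proper controller that is not passive. There are $b_0,\gamma>0$, depending only on $M$ and $K$, such that the following holds. For every residual force with $b\le b_0$, system (5) has a solution with constant history and $\|\dot q(t)\|\ge e^{\gamma t}$ for all $t\ge0$.*

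*Proof.* The solution will follow a growing spiral at a frequency where $K$ supplies energy. As in autoresonance, this frequency regulates itself.

*Step 1: the spiral.* Choose a unit vector $z\in\mathbb C^n$ and $\omega_0>0$ such that

$$\chi(\omega)=-\omega^{-2}\operatorname{Im}\,z^*K(i\omega)z$$

is positive at $\omega_0$. Put $\chi_*=\chi(\omega_0)/2$. Since $K(i\omega)$ is bounded, $\chi$ tends to zero at infinity. So there are $0<\omega_-<\omega_0$ and $\omega_+>2\omega_0$ with

$$\chi\ge\tfrac32\chi_*\ \text{ on }[\omega_-,\omega_0],\qquad \chi\le\tfrac12\chi_*\ \text{ on }[\omega_+/2,\omega_+]. \tag{9}$$

Constants in $O(\cdot)$ depend only on $M$, $K$ and these choices.

We will fix a small $\theta$, which determines $c,R,\delta$ in Lemma 1. We then fix a small $\varepsilon\le\min(\theta,c/2)$, and finally a large $\sigma_0$. Set $b_0=\varepsilon^3$, $N=2/(\chi_*\varepsilon^2)\ge1$, and

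$$a=\frac{\varepsilon\sigma}N,\qquad \vartheta=N\log\frac\sigma{\sigma_0},\qquad r(\sigma)=a\operatorname{Re}(ze^{i\vartheta}).$$

Then $|r'|\le2\varepsilon\le c$, so Lemma 1 applies to $r$.

*Step 2: a fixed point.* For $w\in\mathcal W$ and $y=y_w$, define

$$\omega(\sigma)=\operatorname{sat}_{[\omega_-,\omega_+]}\Big(\omega_0\frac{\sigma_0}\sigma\exp\int_{\sigma_0}^\sigma w^Ty'\Big),\qquad v=\frac{\omega\sigma}N,\qquad t(\sigma)=\int_{\sigma_0}^\sigma\frac{\|y'\|}v. \tag{10}$$

Let $q(t(\sigma))=y(\sigma)$, and regard $r$ also as a function of $t$. Extend both as constants for $t\le0$. Then

$$\|\dot q\|=v,\qquad a=\frac{\varepsilon v}\omega,\qquad \frac{\dot\sigma}\sigma=\frac{\omega}{N\|y'\|}.$$

Thus $t$ ranges over $[0,\infty)$, and

$$v(t)\ge\frac{\omega_-\sigma_0}N e^{\gamma t},\qquad \gamma=\frac{\omega_-}{2N}. \tag{11}$$

Take $\sigma_0\ge N/\omega_-$ so large that $R+d_0(1+t)^p\le\varepsilon^3v(t)$ for all $t$ and $w$. Since $a$ is increasing, the total force $f=-Kq+d$ satisfies

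$$d=O(\varepsilon^3v),\qquad f=O(\varepsilon v). \tag{12}$$

Define $\Phi(w)(\sigma)=f(t(\sigma))/v(\sigma)^2$. By (11) and (12), $\Phi$ maps $\mathcal W$ into itself for large $\sigma_0$. It is continuous for locally uniform convergence.

On compact intervals, the functions $q$ and $\dot q$ are bounded and Lipschitz uniformly in $w$. So the curves $q$ lie in a compact subset of $C^1_{\rm loc}$, and $\Phi(\mathcal W)$ is relatively compact. As $\mathcal W$ is closed and convex, the Schauder–Tychonoff theorem gives a fixed point $w=f/v^2$.

Let $[0,t^*)$ be the maximal initial interval on which $\omega_-<\omega<\omega_+$. On it, (10) gives $v\dot v=f^T\dot q$, which is the tangential component of (5). Property 2 of Lemma 1, multiplied by $v^2$, is the normal component. Hence $q$ solves (5) on $[0,t^*)$. By (11), it remains to show that $t^*=\infty$.

*Step 3: the work over one turn.* On $[0,t^*)$ we have

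$$\frac{\dot\omega}\omega=\frac{f^T\dot q}{v^2}-\frac{\dot\sigma}\sigma=O(\varepsilon),\qquad \frac{\dot a}a=O(\varepsilon^2),\qquad \dot\vartheta=\omega+O(\theta). \tag{13}$$

Therefore, for $0\le s\le t$,

$$a(t-s)e^{i\vartheta(t-s)}=a(t)\big[e^{i(\vartheta(t)-\omega(t)s)}+O(\theta(s+s^2))\big].$$

Integrate this against $\kappa$, whose mass beyond $t$ is $O(e^{-\lambda t})$. This yields

$$Kr=a\big[\operatorname{Re}(K(i\omega)ze^{i\vartheta})+O(\theta+e^{-\lambda t})\big].$$

Also, $\dot r=a[\operatorname{Re}(i\omega ze^{i\vartheta})+O(\theta)]$.

Let $t_j$ be the time at which $\vartheta=2\pi j$, and let a subscript $j$ denote values at $t_j$. Consider a turn $[t_j,t_{j+1}]\subset[0,t^*)$. Its duration is $O(1)$, and $\omega,a,v$ change by factors $1+O(\varepsilon)$ during it. Since $K(i\omega)$ is Lipschitz in $\omega$,

$$-\int_{t_j}^{t_{j+1}}\dot r^TKr\,dt=\pi\varepsilon^2v_j^2\big[\chi(\omega_j)+O(\theta+e^{-\lambda t_j})\big]. \tag{14}$$

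With $e=q-r$, so that $|e|\le R$, the power is

$$f^T\dot q=-\dot r^TKr-\dot e^TKr-\dot q^TKe+\dot q^Td.$$

Both $Kr$ and its derivative $K\dot r$ are $O(a)$. Integrating by parts, the second term contributes $O(Ra_j)$ over the turn. The third contributes $O(Rv_j)$, and the fourth $O(\varepsilon^3v_j^2)$. All three are $O(\varepsilon^3v_j^2)$. So the right side of (14) also describes the gain of kinetic energy $\frac12(v_{j+1}^2-v_j^2)$.

*Step 4: the frequency stays in its band.* Since $\log(\sigma_{j+1}/\sigma_j)=2\pi/N=\pi\varepsilon^2\chi_*$, we obtain

$$\log\frac{\omega_{j+1}}{\omega_j}=\pi\varepsilon^2\big[\chi(\omega_j)-\chi_*+O(\theta+e^{-\lambda t_j})\big]. \tag{15}$$

Fix $\theta$ and a time $T_0$, both independent of $\varepsilon$, so that the error inside the brackets is smaller than $\chi_*/2$ when $t_j\ge T_0$.

Until the first such turn, (13) gives $\omega=\omega_0+O(\varepsilon)$. Afterwards, (9) and (15) show that $\omega_j$ increases when $\omega_j\le\omega_0$ and decreases when $\omega_j\ge\omega_+/2$. Within any turn, complete or not, $\omega$ varies by $O(\varepsilon)$. Hence

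$$\omega_0-O(\varepsilon)\le\omega(t)\le\omega_+/2+O(\varepsilon)\qquad\text{on }[0,t^*).$$

For small $\varepsilon$, these bounds lie strictly inside $(\omega_-,\omega_+)$. Thus $t^*=\infty$. ∎

Lemma 4 and Theorem 1 together give an exact criterion.

**Corollary 1.** *Let $M$ be roaming and $d=g(0)-g(q)$. Let $K$ be a stable proper controller with $K(0)$ symmetric positive definite. All solutions of (5) are bounded if and only if $K$ is passive.*

## 6. Application to the Ground Vehicle

### 6.1 Spatial Mechanism

Let the vehicle be driven by $\tau_x=-K_xx$, where $K_x$ is stable, proper and rational. Let the two angles be driven by a stable proper controller $K$, plus a gravity compensation that is either the constant $g(0)$ or $Hg(q)$.

**Theorem 2.** *Let $0<J<J_*$, with $J_*$ as in Lemma 3.*

1. *If $K$ is not passive, the closed loop has an exponentially growing solution. In particular, this holds for the cascade (4) with any positive diagonal $K_p,K_v$ and any $k_1,k_2>0$.*
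2. *If $K_x$ and $K$ are passive with symmetric positive definite static gains, and the compensation is constant, all solutions are bounded.*

*Proof.* Part 2 is Lemma 4. For part 1, use the coordinates of (3). The vehicle equation is

$$M_t\ddot X=\tau_x=-K_x\big(X-h(q)\big). \tag{16}$$

This is a finite-dimensional linear system with the uniformly bounded input $h(q)$. The angles satisfy (5) with inertia $G$. Their residual force consists of $-\tau_x\nabla h(q)$ and bounded gravity terms.

If (16) has an eigenvalue with positive real part, a large initial value of the corresponding mode grows exponentially despite the bounded input.

Otherwise, initialize (16) with $x=0$ for $t\le0$ and $\dot X(0)=0$. Then $\tau_x$ depends causally and continuously on $q$. It is bounded by a polynomial in $t$ that does not depend on $q$. So (6) holds with $b=0$, and Lemma 3 and Theorem 1 apply. The statement about the cascade follows from (8). ∎

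### 6.2 Planar Mechanism

Now let $n=2$, and let $M=(m_{ij})$ depend only on $q_2$. This covers the planar mechanism and all serial arms with two revolute joints. Such a mechanism cannot move fast unless it travels far or its force varies strongly.

**Lemma 5.** *There is $C>0$ such that every solution of $M\ddot q+C(q,\dot q)\dot q=f$ on $I_t=[t-\frac12,t+\frac12]$ satisfies, for every constant $F\in\mathbb R^2$,*

$$|\dot q(t)|\le C\Big(\operatorname*{osc}_{I_t}q+\int_{I_t}|f-F|\Big).$$

*Proof.* See Appendix D. ∎

Consequently, the damping seen through the inner loop controls the whole velocity.

**Theorem 3.** *Let $n=2$ and let $M$ depend only on $q_2$. For all symmetric positive definite $K_p,K_v$, there is $c_0>0$ such that the equilibrium of (1), (4) is globally asymptotically stable whenever $\rho,\nu\le c_0$.*

*Proof.* Assume $c_0\le1/2$. On the imaginary axis,

$$|H|\le1,\qquad \rho|\omega||H|\le1,\qquad \operatorname{Re}H=|H|^2(1-\nu\rho^2\omega^2)\ge|H|^2-\nu.$$

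Moreover, $P(s)=(1-H(s))/s$ has gain at most $2\rho$. With filters started from zero state, the net force is

$$f=\tau-g(q)=-K_pq-K_vH\dot q+P\big(K_p\dot q-\tfrac d{dt}g(q)\big)+e. \tag{17}$$

Here $e$ is a free response of the inner loop, whose $L^2$ norm tends to zero as the initial state tends to the equilibrium. Solutions exist for all times, by the energy balance and the linear growth of (4).

Let $\|\cdot\|_2$ be the norm of $L^2(0,T)$, with $T\ge1$. Let $V=\frac12\|\dot q\|^2+\frac12q^TK_pq$ and $V^*=\max_{[0,T]}V$. The constants $C$ below do not depend on $\rho,\nu,T$. Integrating $\dot V=\dot q^T(f+K_pq)$ and using Parseval's identity gives

$$V^*+\|H\dot q\|_2^2\le C\big(V(0)+(\rho+\nu)\|\dot q\|_2^2+\|e\|_2\|\dot q\|_2\big). \tag{18}$$

Put $\eta=P\dot q$, so that $\dot q=H\dot q+\dot\eta$. Then

$$\operatorname*{osc}_{I_t}q\le\int_{I_t}|H\dot q|+2\sup_{I_t}|\eta|,\qquad \sup_{I_t}|\eta|^2\le\int_{I_t}\big(|\eta|^2+2|\eta||\dot\eta|\big).$$

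Also $\|\eta\|_2\le2\rho\|\dot q\|_2$ and $\|\dot\eta\|_2\le2\|\dot q\|_2$.

Apply Lemma 5 to (17) with $F=-K_pq(t)$. Square the result, integrate over $[\frac12,T-\frac12]$, and bound the two remaining half-intervals using $V^*$. This gives

$$\|\dot q\|_2^2\le C\big(V^*+\|H\dot q\|_2^2+\rho\|\dot q\|_2^2+\|e\|_2^2\big). \tag{19}$$

For small $c_0$, (18) and (19) imply $V^*+\|\dot q\|_2^2\le C(V(0)+\|e\|_2^2)$ for all $T$. Since the inner loop is stable, the equilibrium is stable and all solutions are bounded.

Finally, $\dot q\in L^2$ and $\ddot q$ is bounded, so $\dot q\to0$. On the limit set of a solution, $q$ and $\tau=g(q)$ are constant along trajectories. Then (4) gives $K_pq=0$. ∎

## 7. Conclusions

A roaming mechanism tests a controller at every frequency and in every direction by means of its own free motions. For stable proper linear controllers, passivity is then necessary for global boundedness on that one mechanism. For the linear cascade (4), restrictions on the initial state can be removed for the planar mechanism. They cannot be removed once a light pan joint is added.

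The diverging solutions start at high speed and use unlimited joint rotation, so they are compatible with local and semiglobal results. No claim is made about their measure. Saturations, large viscous friction and unsaturated integrators are outside the scope of the theorems.

## Appendix A. Proof of Lemma 1

Let $\Lambda$ consist of the periodic orbits of Definition 1 and one transverse connecting orbit for each ordered pair. This is a compact hyperbolic set. So is the maximal invariant set $\Lambda'$ of a small closed neighborhood of it.

We use the shadowing lemma for flows [12, §1.5]. For each $\eta'>0$, every chain of orbit segments in $\Lambda$ with durations at least one and sufficiently small jumps is $\eta'$-shadowed by an orbit. The time change has difference quotients within $\eta'$ of one. Fix $\eta'<\theta/4$ so small that this orbit lies in $\Lambda'$ and that shadowing lifts to $\mathbb R^n$.

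Fix a base point on the first periodic orbit. For each $i$, form a closed chain that leaves the base point, makes many turns along the $i$th orbit, and returns. With enough turns, the displacements $e_i$ of these loops lie in no closed half-space. So there is $\gamma_0>0$ such that every vector $E$ satisfies $E^Te_i\ge\gamma_0|E|$ for some $i$. For this $i$,

$$|E-e_i|\le|E|-\gamma_0/2\qquad\text{if }|E|\ge\max_j|e_j|^2/\gamma_0.$$

Let $\ell$ be the longest duration of a loop, and put $c=\gamma_0/(2\ell)$. Start within a bounded distance of $r(\sigma_0)$. At each return to the base point, choose the next loop by this rule, where $E$ is the current value of $r$ minus the current position. Since $r$ moves by at most $\gamma_0/2$ per loop, the error stays uniformly bounded. For $\sigma<\sigma_0$, follow the first periodic orbit.

Shadowing gives a unit-speed geodesic $\Gamma$ in $\Lambda'$ and a time change $s(\sigma)$ such that $\Gamma(s(\sigma))-r(\sigma)$ is uniformly bounded. After mollification, $s$ is smooth, $|s'-1|\le\eta'$, and $s''$ is bounded.

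Extend $w$ as a constant for $\sigma<\sigma_0$. We seek $y=\exp_{\Gamma(s)}\xi(s)$, with $\xi$ normal to $\Gamma$ and written in a parallel orthonormal frame. Property 2 takes the form

$$\xi_{ss}+\mathcal R(s)\xi=\mathcal F(s,\xi,\xi_s,w). \tag{20}$$

The left side is the Jacobi operator. Uniformly in $s$ and $\Gamma$, the right side is $O(|w|+|\xi|^2+|\xi_s|^2)$, and its Lipschitz constant in $(\xi,\xi_s)$ is $O(|w|+|\xi|+|\xi_s|)$.

Hyperbolicity of $\Lambda'$ gives the normal Jacobi equation an exponential dichotomy on $\mathbb R$, with uniform constants. Hence the Jacobi operator has a uniformly bounded inverse from $C_b^0$ to $C_b^2$ [13]. For small $\delta$, the contraction principle gives a unique solution of (20) in a fixed small ball of $C_b^1$. Its $C^2$ norm is $O(\delta)$. This proves properties 1 and 2.

If $w_k\to w$ locally uniformly, the corresponding solutions are precompact in $C^1_{\rm loc}$. Every limit solves (20) for $w$ and lies in the same ball. Uniqueness gives property 3. ∎

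## Appendix B. Proof of Lemma 2

We use Katok's closing lemma [14], in its version for flows [15,16]:

> Let a smooth flow without equilibria on a closed three-manifold have an ergodic measure of positive entropy. For every $\eta>0$ there are $T>0$ and a set $B$ of positive measure and diameter less than $\eta$ with the following property. Every orbit segment of duration at least $T$ with both ends in $B$ is $\eta$-shadowed by a hyperbolic periodic orbit, and these orbits are pairwise homoclinically related.

Here $B$ is a small piece of a Pesin block. The last assertion expresses the uniform size and transversality of the local invariant manifolds of the closing orbits.

*A surface with a hole.* Let $O\subset\mathbb R^2$ be the closed geodesic together with the bounded components of its complement. Choose an integer $L$ such that the translates of $O$ by $2\pi L\mathbb Z^2$ are disjoint. Put $\mathbb T=\mathbb R^2/2\pi L\mathbb Z^2$, and let $\Sigma$ be the completion of $\mathbb T\setminus O$ in its path metric.

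The surface $\Sigma$ is a torus with one hole. Its boundary is piecewise geodesic. Its corners, if any, come from transverse self-intersections and have interior angles less than $\pi$. Hence shortest paths in the universal cover $\tilde\Sigma$ are geodesics of $M$.

The fundamental group of $\Sigma$ is free on two loops $\mathsf a,\mathsf b$, with displacements $2\pi L(1,0)$ and $2\pi L(0,1)$. Consider the four words

$$\mathsf a^2\mathsf b^k\mathsf a^{-2}\mathsf b^{-k}\mathsf a,\quad \mathsf a\mathsf b^k\mathsf a^{-3}\mathsf b^{-k}\mathsf a,\quad \mathsf a\mathsf b^{k+1}\mathsf a^{-2}\mathsf b^{-k}\mathsf a,\quad \mathsf a\mathsf b^k\mathsf a^{-2}\mathsf b^{-k-1}\mathsf a,$$

denoted by $W_1,\dots,W_4$. They have equal length, and all their concatenations are reduced. Their displacements are $2\pi L(\pm1,0)$ and $2\pi L(0,\pm1)$. For $\xi\in\{1,2,3,4\}^{\mathbb Z}$, define $f_0=1$ and $f_{j+1}=f_jW_{\xi_j}$.

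Fix $o\in\tilde\Sigma$. The map $f\mapsto fo$ is a quasi-isometry from the Cayley tree to $\tilde\Sigma$. By the Morse lemma [17, III.H.1], the path of a reduced word stays within a uniform distance $R_0$ of a shortest path joining its ends. Fix $k$ large and pass to limits of such shortest paths. For every $\xi$, we obtain a minimizing unit-speed geodesic $\Gamma:\mathbb R\to\tilde\Sigma$ and times $t_j$ with

$$t_0=0,\qquad 1\le t_{j+1}-t_j\le C,\qquad \operatorname{dist}(\Gamma(t_j),f_jo)\le R_0. \tag{21}$$

*An invariant measure.* The triples $(\xi,\Gamma,(t_j))$ satisfying (21) form a compact space. It carries a shift, which advances $\xi$ and $(t_j)$ and replaces $\Gamma$ by $f_1^{-1}\Gamma(\cdot+t_1)$. This system projects onto the full shift on four symbols. So it has an ergodic measure under which the $\xi_j$ are independent and uniform.

Suspend this measure with roof function $t_1$, and project it to the unit tangent bundle of $\mathbb T$. The result is an ergodic measure $\mathfrak m$ for the geodesic flow.

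Two of these geodesics that stay close during $[0,t]$ are homotopic, up to short end paths, in $\mathbb T$ minus a small disc inside $O$. That surface has the same fundamental group as $\Sigma$. Their words therefore agree up to left and right factors of bounded length. Thus a Bowen ball of length $t$ and small fixed radius allows only boundedly many values of the first $\lfloor t/C\rfloor$ symbols. Its measure is $O(4^{-t/C})$. By the Brin–Katok formula [18], $\mathfrak m$ has positive entropy.

*Displacements.* Apply the closing lemma with small $\eta$. Suppose that the displacements of all the resulting periodic orbits satisfy $l^Te\ge0$ for some $l\ne0$.

For a point of $B$, follow its orbit until its first return to $B$ under the time-$T$ map, and close it by a short path. Let $e\in2\pi L\mathbb Z^2$ be the displacement of this loop. It equals the displacement of the shadowing orbit, so $l^Te\ge0$. By Kac's lemma, $e$ is integrable on $B$.

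By (21), the position at time $t_j$ is $2\pi LZ_j+O(1)$, where $Z_j$ is a simple random walk on $\mathbb Z^2$. Almost surely $Z_j/j\to0$. The ergodic theorem for the return map then gives $\int_Be\,d\mathfrak m=0$. Hence $l^Te=0$ almost everywhere on $B$.

Almost every point of $B$ returns with positive frequency. For such points, $|l^TZ_j|$ is therefore bounded by a fixed constant $C'$ on a set of indices of positive lower density. But $\Pr(|l^TZ_j|\le C')\to0$, so by Fatou's lemma this lower density is almost surely zero. This is a contradiction.

Thus the displacements lie in no closed half-plane. By compactness of the circle, finitely many of them already have this property. Projecting the corresponding orbits to $\mathbb R^2/2\pi\mathbb Z^2$ completes the proof. ∎

## Appendix C. Proof of Lemma 3

For every $J$, the reflections $\alpha\mapsto-\alpha$ and $\phi\mapsto2k\pi-\phi$, with $k\in\mathbb Z$, are commuting isometries of (3). It suffices to find a geodesic arc that leaves $\{\alpha=0\}$ perpendicularly and meets a line $\{\phi=k\pi\}$ perpendicularly. Its four reflected copies then form a geodesic that is closed in $\mathbb R^2$.

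First take $J=0$ and $|\alpha|<\pi/2$. Write $u=(\sin\beta,\ \cos\beta\cos\psi,\ \cos\beta\sin\psi)$. Up to the factor $I$, the metric (3) becomes

$$(1-\mu\cos^2\beta)\,d\beta^2+\cos^2\beta\,d\psi^2.$$

This is an ellipsoid of revolution. The excluded points $\alpha=\pm\pi/2$ lie on its equator, at $\psi=\pm\pi/2$.

Start a geodesic at $\psi=0$, $\beta=\beta_0\in(0,\pi/2)$, in the direction $\partial_\psi$. It leaves $\{\alpha=0\}$ perpendicularly. By Clairaut's relation $\dot\psi\cos^2\beta=\cos\beta_0$, its latitude oscillates between $\pm\beta_0$. With the substitution $\tan\beta=\tan\beta_0\sin s$, the advance of $\psi$ between consecutive extrema is

$$\Delta(\beta_0)=\int_{-\pi/2}^{\pi/2}\sqrt{1-\frac\mu{1+\tan^2\beta_0\sin^2s}}\;ds.$$

This increases strictly from $\pi\sqrt{1-\mu}$ to $\pi$. For a large integer $m$, there is therefore $\beta_*$ with $\Delta(\beta_*)=\pi-\pi/(2m)$.

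Stop the geodesic at $\psi=m\pi-\pi/2$. For $\beta_0=\beta_*$, it crosses the equator at

$$\psi=(j+\tfrac12)\Delta\equiv\frac\pi2-\frac{(2j+1)\pi}{4m}\pmod\pi,\qquad 0\le j<m.$$

So it avoids the excluded points. Its lift to the $(\phi,\alpha)$-plane ends transversally on a line $\{\phi=k\pi\}$, at the $m$th extremum of $\beta$, with $\alpha\ne0$.

Since $\Delta$ is strictly increasing, the final value of $\dot\beta$ changes sign as $\beta_0$ crosses $\beta_*$. On the line $\{\phi=k\pi\}$ we have $\dot\beta\cos\beta=\pm\dot\alpha\sin\alpha$. Hence the final value of $\dot\alpha$ changes sign too.

For $\beta_0$ in a small closed interval around $\beta_*$, these arcs lie in a compact subset of $|\alpha|<\pi/2$. There the metric is nondegenerate and depends smoothly on $J$. The transverse crossing and the sign change therefore persist for small $J>0$. The intermediate value theorem gives an arc with final value $\dot\alpha=0$, which meets $\{\phi=k\pi\}$ perpendicularly. ∎

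## Appendix D. Proof of Lemma 5

Let $Z=\operatorname{osc}_{I_t}q+\int_{I_t}|f-F|$. Constants depend only on $M$.

The momentum $p_1=m_{11}\dot q_1+m_{12}\dot q_2$ satisfies $\dot p_1=f_1$. The function $\xi=q_1+\int_0^{q_2}m_{12}/m_{11}$ satisfies $\dot\xi=p_1/m_{11}$ and $\operatorname{osc}_{I_t}\xi\le CZ$.

On $I_t$, the momentum differs by at most $Z$ from an affine function of slope $F_1$. Let $A$ be the maximum modulus of this affine function, so that $|F_1|\le2A$. If $A>4Z$, then $p_1$ has constant sign and $|p_1|\ge A/4$ on a quarter of $I_t$. In that case $A\le C\operatorname{osc}_{I_t}\xi$. In either case,

$$|p_1|\le CZ\ \text{ on }I_t,\qquad \int_{I_t}|f-(0,F_2)|\le CZ. \tag{22}$$

The speed $v=\|\dot q\|$ satisfies

$$v^2=\frac{p_1^2}{m_{11}}+\frac{\det M}{m_{11}}\dot q_2^2.$$

We may assume that $v(t)$ exceeds a large multiple of $Z$. Then $|\dot q_2|\ge v(t)/C$ whenever $v\ge v(t)/2$. After reversing time if necessary, we may also assume $F_2\dot q_2(t)\ge0$.

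As long as $v\ge v(t)/2$, the velocity $\dot q_2$ keeps its sign. Hence

$$v\dot v=f^T\dot q\ge-|f-(0,F_2)|\,|\dot q|.$$

By (22), $v\ge v(t)-CZ>v(t)/2$. These bounds therefore hold up to time $t+\frac12$. It follows that $Z\ge\operatorname{osc}_{I_t}q_2\ge v(t)/(2C)$. ∎
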